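\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\mux}{\boldsymbol{\mu}_x}
\newcommand{\Sigx}{\boldsymbol{\Sigma}_x}
\newcommand{\dto}{\overset{d}{\rightarrow}}

\title{A short proof of the Gaussian limit in doubly robust estimation with functional outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
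We consider the doubly robust estimator of the mean of a functional outcome that is missing at random, built from a linear and a logistic working model.
Liu, Ecker, Schelin and de Luna obtained a Gaussian process limit for this estimator, valid when either model is correct, by combining multivariate M-estimation with a conditional tightness argument.
We give a short proof that needs neither step.
An exact identity writes the estimation error as a sample mean plus multiples of the errors in the two fitted models, and one inequality shows that the multipliers converge.
The theorem then follows from the central limit theorem for independent, identically distributed variables.
The proof also gives the covariance function when one model is wrong, and it does not require the observation probabilities to be bounded away from zero.
\end{abstract}

\section{Introduction}

We study the estimation of a mean function from a sample in which covariates are always recorded but some outcome curves are missing.
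For scalar outcomes missing at random, a standard tool is the doubly robust (DR) estimator, which adds inverse probability weighted residuals to an outcome regression (OR) estimator \cite{RRZ,Tsiatis}.
Liu, Ecker, Schelin and de Luna \cite{Liu} study both estimators for outcomes in $L^2[0,1]$.
Their main result, Theorem~2, says that the DR estimator has a centred Gaussian limit if at least one of its two working models is correct, and gives the covariance function if both are.
Their proof discretises the outcome and computes the sandwich covariance of a stacked system of estimating equations.
It then argues tightness conditionally on the covariates and missingness indicators, removes the conditioning by disintegration, and applies Prohorov's theorem.

Several related estimators have known functional limits.
Expansions in Hilbert space, followed by the central limit theorem, are used for distribution-valued outcomes \cite{Lin}, for one-step estimators \cite{Luedtke} and for functional difference-in-differences \cite{Nie}.
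Testa et al.\ \cite{Testa} treat a cross-fitted DR estimator in the supremum norm.
These limits are obtained under conditions that make the estimation of the nuisance functions negligible to first order.
That generally fails when one working model is wrong, since the error in fitting the other model then enters the limit.
See also \cite{Belloni} for function-valued treatment effects with many covariates, and \cite{Cardot} for regression estimators of mean curves in survey sampling.

In this paper we give a direct proof of the theorem of \cite{Liu}, with one calculation for all three cases of correct specification.
The obstacle to a direct use of the central limit theorem is that each fitted weight depends on the whole sample.
However, the fitted odds differ from their limits by factors that tend to one uniformly over the sample, and such factors can be removed from an average by the triangle inequality.

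The ingredients have earlier sources.
Our identity refines the decomposition in \cite[eq.~(6)]{Liu}, and the general plan of expanding in norm is that of \cite{Lin,Luedtke}.
The resulting influence function is familiar for scalar outcomes; see, e.g., \cite{Tsiatis,Vermeulen}.
Controlling a fitted linear index through the largest observation is a device used by Owen \cite{Owen} for empirical likelihood, and our treatment of logistic regression follows the convexity method of Hjort and Pollard \cite{Hjort}.
Our contribution is the short argument obtained by combining them.

Section~2 contains the setting, the theorems and their proofs, and Section~3 compares the argument with the original one.
The two classical lemmas that we use are proved in the Appendix from the finite-dimensional law of large numbers and central limit theorem.

\section{Theory and method}

\subsection{Model and semi-parametric estimation}

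Let $(\Y_i,\x_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(\Y,\x,Z)$, where $\Y$ takes values in $\HH=L^2([0,1],\mathbb{R})$, $\x\in\mathbb{R}^p$ has mean $\mux$ and covariance matrix $\Sigx$, and $Z\in\{0,1\}$.
The outcome is observed when $Z=1$, and it is missing at random: $Z$ and $\Y$ are independent given $\x$.
The target is $\mu_y=\E\Y$.

We write $\Pn V=n^{-1}\sum_{i=1}^nV_i$, also when the $V_i$ involve estimated parameters.
The Euclidean norm of a vector or matrix is $|\cdot|$, and the Hilbert norm of $\HH$ or $\HH^p$ is $\|\cdot\|$.
The symbols $o_P$ and $O_P$ refer to these norms.
A matrix $A$ with $p$ columns acts on $f\in\HH^p$ in the usual way, with $\|Af\|\le|A|\,\|f\|$.
Covariance functions are kernels in $L^2([0,1]^2)$, and $\mathcal{GP}(0,C)$ is the centred Gaussian law on $\HH$ with covariance function $C$.

With $\tau(s)=(1+e^{-s})^{-1}$, the two working models are
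\begin{align}
\E[\Y\mid\x]&=\x^\top\bbeta,\qquad \bbeta\in\HH^p,\label{eq:or}\\
\Pr[Z=1\mid\x]&=\tau(\x^\top\bgam),\qquad \bgam\in\mathbb{R}^p.\label{eq:ps}
\end{align}
Let $\hat\bbeta=(\Pn[Z\x\x^\top])^{-1}\Pn[Z\x\Y]$ be the least squares estimator, let $\hat\bgam$ be the logistic maximum likelihood estimator, and put $\hat w_i=Z_i/\tau(\x_i^\top\hat\bgam)$.
The estimators of \cite{Liu} are
\[
\hat\mu_{OR}=\Pn[\x^\top\hat\bbeta],\qquad
\hat\mu_{DR}=\Pn\big[\x^\top\hat\bbeta+\hat w(\Y-\x^\top\hat\bbeta)\big].
\]
Under the conditions below they exist with probability tending to one, and their definition on the remaining event is immaterial.

The regularity conditions in \cite[Appendix~A]{Liu} are given by reference to the theory of M-estimators \cite{Newey}.
We list the ones we need. They also define $\bbeta$ and $\bgam$ when the models are wrong.
\begin{itemize}
\item[(C1)] $\E|\x|^2$ and $\E\|\Y\|^2$ are finite, and $\bPi=\E[Z\x\x^\top]$ is invertible.
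With $\bbeta=\bPi^{-1}\E[Z\x\Y]$ and $\epsilon=\Y-\x^\top\bbeta$, we have $\E\|Z\x\epsilon\|^2<\infty$.
\item[(C2)] For some $\bgam\in\mathbb{R}^p$, the score $\bS=\{Z-\tau(\x^\top\bgam)\}\x$ has mean zero.
With $w=Z/\tau(\x^\top\bgam)$, we have $\E[w|\x|]<\infty$ and $\E\|w\epsilon\|^2<\infty$.
\end{itemize}
These are the requirements behind the sandwich formula: the population equations have a root, their expected Jacobian exists and is invertible, and the terms of the estimating functions are square integrable.
Second moments are taken in norm, as in \cite[Lemma~1]{Liu}.
We assume neither consistency of $\hat\bgam$ nor an integrable bound on the weights over a neighbourhood of $\bgam$.

The root $\bgam$ is unique, since $\tau$ is strictly increasing and $\E[\x\x^\top]\succeq\bPi$ is positive definite.
The matrix $\bPhi=\E[\tau'(\x^\top\bgam)\x\x^\top]$ is also positive definite, since $\tau'>0$.
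When a working model is correct, its true coefficient solves the equation defining $\bbeta$ or $\bgam$, and missingness at random gives
\begin{equation}\label{eq:correct}
\E[\epsilon\mid\x,Z]=0\ \text{ under \eqref{eq:or}},\qquad
\E[w\mid\x,\Y]=1\ \text{ under \eqref{eq:ps}}.
\end{equation}

Finally, the outcome model of \cite{Liu} has a single error covariance function $\sigma_\epsilon$, and the calculations there take it to be the same at all covariate values:
\begin{equation}\label{eq:hom}
\E[\epsilon(s)\epsilon(t)\mid\x]=\sigma_\epsilon(s,t).
\end{equation}
We use \eqref{eq:hom} only to put the limiting covariances in the form given in \cite{Liu}.

\subsection{Main results}

We start from an exact expression for the error of $\hat\mu_{DR}$.
Put $u_i=\x_i^\top(\hat\bgam-\bgam)$ and $\rho_i=\int_0^1e^{-su_i}\,ds$.
Since $w_i-Z_i=Z_ie^{-\x_i^\top\bgam}$,
\begin{equation}\label{eq:weights}
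\hat w_i-w_i=(w_i-Z_i)(e^{-u_i}-1)=-(w_i-Z_i)\rho_iu_i.
\end{equation}
Substituting $\Y=\x^\top\bbeta+\epsilon$ into $\hat\mu_{DR}$, and applying \eqref{eq:weights} to $\Pn[(\hat w-w)\epsilon]$, gives
\begin{equation}\label{eq:identity}
\hat\mu_{DR}-\mu_y=\Pn[\x^\top\bbeta+w\epsilon-\mu_y]+\hat\ba^\top(\hat\bbeta-\bbeta)-(\hat\bgam-\bgam)^\top\hat\bd,
\end{equation}
where
\[
\hat\ba=\Pn[(1-\hat w)\x]\in\mathbb{R}^p,\qquad
\hat\bd=\Pn[\rho\,(w-Z)\x\epsilon]\in\HH^p.
\]
We shall show that $\hat\ba$ and $\hat\bd$ converge to constants.
The other quantities in \eqref{eq:identity} are covered by two classical facts.

\begin{lemma}\label{lem:clt}
Let $V_1,V_2,\dots$ be independent copies of a random element $V$ of a separable Hilbert space.
If $\E\|V\|<\infty$, then $\Pn V=\E V+o_P(1)$.
If $\E V=0$ and $\E\|V\|^2<\infty$, then $\sqrt n\,\Pn V$ converges in distribution to a centred Gaussian element with the covariance of $V$. In particular, it is $O_P(1)$.
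\end{lemma}

\begin{lemma}\label{lem:logit}
Under (C1) and (C2), $\hat\bgam$ exists and is unique with probability tending to one, and
\[
\sqrt n(\hat\bgam-\bgam)=\bPhi^{-1}\sqrt n\,\Pn\bS+o_P(1)=O_P(1),\qquad
\delta_n:=\max_{i\le n}|u_i|=o_P(1).
\]
\end{lemma}

The corresponding expansion for least squares is immediate.
Indeed, $\E[Z\x\epsilon]=0$ by the definition of $\bbeta$, so (C1) and Lemma~\ref{lem:clt} give
\begin{equation}\label{eq:ols}
\begin{split}
\sqrt n(\hat\bbeta-\bbeta)&=(\Pn[Z\x\x^\top])^{-1}\sqrt n\,\Pn[Z\x\epsilon]\\
&=\bPi^{-1}\sqrt n\,\Pn[Z\x\epsilon]+o_P(1)=O_P(1).
\end{split}
\end{equation}
We can now prove the two theorems of \cite{Liu}, whose numbering we keep. The second is the main one, and its proof does not use the first.

\begin{theorem}\label{thm:or}
Assume (C1), and let model \eqref{eq:or} be correct.
Then $\sqrt n(\hat\mu_{OR}-\mu_y)$ converges in distribution in $\HH$ to a centred Gaussian process.
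Under \eqref{eq:hom}, its covariance function is
\[
\bbeta(s)^\top\Sigx\bbeta(t)+\mux^\top\bPi^{-1}\mux\,\sigma_\epsilon(s,t).
\]
\end{theorem}

\begin{proof}
Here $\mu_y=\mux^\top\bbeta$, so
$\hat\mu_{OR}-\mu_y=\Pn[(\x-\mux)^\top\bbeta]+(\Pn\x)^\top(\hat\bbeta-\bbeta)$.
By \eqref{eq:ols}, this is $\Pn[(\x-\mux)^\top\bbeta+c\epsilon]+o_P(n^{-1/2})$, where $c=Z\mux^\top\bPi^{-1}\x$.
The two summands are square integrable by (C1), and centred and uncorrelated by \eqref{eq:correct}.
Apply Lemma~\ref{lem:clt} and Slutsky's lemma, and note that $\E c^2=\mux^\top\bPi^{-1}\mux$.
\end{proof}

\begin{theorem}\label{thm:dr}
Assume (C1) and (C2), and let at least one of the models \eqref{eq:or} and \eqref{eq:ps} be correct.
Put $\ba=\E[(1-w)\x]$, $\bd=\E[(w-Z)\x\epsilon]$ and
\[
\varphi=\x^\top\bbeta+w\epsilon-\mu_y+\ba^\top\bPi^{-1}Z\x\epsilon-\bS^\top\bPhi^{-1}\bd.
\]
Then, in $\HH$,
\[
\sqrt n(\hat\mu_{DR}-\mu_y)\dto\mathcal{GP}(0,C),\qquad C(s,t)=\E[\varphi(s)\varphi(t)].
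\]
If both models are correct, then
\begin{equation}\label{eq:cov}
C(s,t)=\bbeta(s)^\top\Sigx\bbeta(t)+\E\left[\frac{\epsilon(s)\epsilon(t)}{\tau(\x^\top\bgam)}\right],
\end{equation}
and under \eqref{eq:hom} the last term equals $\E[1/\tau(\x^\top\bgam)]\,\sigma_\epsilon(s,t)$.
\end{theorem}

\begin{proof}
Both $e^{-u_i}$ and $\rho_i$ are within $e^{\delta_n}-1$ of one, and $0\le w-Z\le w$.
Hence, by \eqref{eq:weights} and the triangle inequality,
\begin{equation}\label{eq:key}
\big|\hat\ba-\Pn[(1-w)\x]\big|+\big\|\hat\bd-\Pn[(w-Z)\x\epsilon]\big\|
\le(e^{\delta_n}-1)\,\Pn\big[w|\x|(1+\|\epsilon\|)\big].
\end{equation}
The variable $w|\x|(1+\|\epsilon\|)$ is integrable by (C1), (C2) and the Cauchy--Schwarz inequality.
Since $\delta_n=o_P(1)$, the right side of \eqref{eq:key} is $o_P(1)$, and the law of large numbers gives $\hat\ba=\ba+o_P(1)$ and $\hat\bd=\bd+o_P(1)$.
Inserting these limits, \eqref{eq:ols} and Lemma~\ref{lem:logit} into \eqref{eq:identity}, we obtain
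\[
\sqrt n(\hat\mu_{DR}-\mu_y)=\sqrt n\,\Pn\varphi+o_P(1).
\]
Each term of $\varphi$ is square integrable by (C1) and (C2).
As $Z\x\epsilon$ and $\bS$ are centred and $\mu_y=\E[\x^\top\bbeta+\epsilon]$, we have $\E\varphi=\E[(w-1)\epsilon]$.
Either equality in \eqref{eq:correct} makes this zero.
The convergence now follows from Lemma~\ref{lem:clt} and Slutsky's lemma.

If both models are correct, \eqref{eq:correct} gives $\ba=0$ and $\bd=0$.
Then $\varphi=(\x-\mux)^\top\bbeta+w\epsilon$, and the two summands are uncorrelated because $\E[\epsilon\mid\x,Z]=0$.
Formula \eqref{eq:cov} follows from $\E[w^2\mid\x,\Y]=1/\tau(\x^\top\bgam)$, and the last assertion follows by conditioning on $\x$.
\end{proof}

Note that the factorised covariance does require a condition such as \eqref{eq:hom}.
Let $\x=(1,B)^\top$ with $B$ Bernoulli$(1/2)$, let \eqref{eq:ps} hold with $\bgam=(0,-\log3)^\top$, and let $\Y(t)=BN$ for all $t$, where $N$ is standard normal and independent of $(B,Z)$.
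Both \eqref{eq:or} and \eqref{eq:ps} hold, with $\bbeta=0$.
The limiting covariance \eqref{eq:cov} equals $2$, whereas $\E[1/\tau(\x^\top\bgam)]\,\E[\epsilon(s)\epsilon(t)]=3/2$.

\subsection{Feasible estimation and uniform convergence}

The proofs apply to outcomes in any separable Hilbert space, with $f\otimes g$ in place of $f(s)g(t)$, provided (C1) and (C2) hold in its norm.
Taking $\HH=\mathbb{R}^T$ covers curves recorded at $T$ grid points, and so recovers the finite-dimensional limits of \cite[Lemmas~3 and~4]{Liu}.

We may also take the Sobolev space of absolutely continuous functions with $\|f\|^2=\int_0^1\{f^2+(f')^2\}<\infty$.
This space embeds continuously in $C[0,1]$.
If (C1) and (C2) hold in this norm, the continuous mapping theorem therefore gives both limits in the supremum norm, which is the mode of convergence relevant to simultaneous confidence bands.

\section{Discussion}

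Apart from classical facts about sample means and logistic regression, the proof of Theorem~\ref{thm:dr} consists of the identity \eqref{eq:identity} and the inequality \eqref{eq:key}.
It uses no discretisation, stacked Jacobian or disintegration, and no empirical process theory or sample splitting.
For the Gaussian limit, correct specification is used only once, to show that $\E[(w-1)\epsilon]=0$.

The main saving comes from factoring the error in the weights instead of conditioning on them.
Conditioning produces summands with different distributions, which need not be centred when the outcome model is wrong.
Tightness of such sums requires some uniformity beyond the hypotheses stated in \cite[Lemma~1]{Liu}.
For example, with independent random signs $r_i$ and an orthonormal basis $(e_i)$, the sum $n^{-1/2}\sum_{i\le n}r_ie_i$ has norm one while each coordinate tends to zero, so its laws are not tight.
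The issue does not arise here, because limit theorems are applied only to identically distributed summands.

The argument relies on the linear and logistic form of the working models.
For nuisance functions fitted by flexible methods, the results of \cite{Lin,Luedtke,Testa} remain the appropriate tools.

\appendix
\section*{Appendix}
\section{Proofs of the classical lemmas}

\subsection{Proof of Lemma \ref{lem:clt}}

This is the usual projection argument; see \cite[Section~7.7]{Hsing} and also \cite{Nie}.

\begin{proof}
Let $Q_J$ be the projection on the first $J$ elements of an orthonormal basis $(e_j)$, and put $R_J=I-Q_J$.
For the first assertion we may assume $\E V=0$.
For fixed $J$, the finite-dimensional law of large numbers gives $Q_J\Pn V=o_P(1)$.
Moreover, $\sup_n\E\|R_J\Pn V\|\le\E\|R_JV\|$, which tends to zero as $J\to\infty$ by dominated convergence.
Markov's inequality now gives $\Pn V=o_P(1)$.

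For the second assertion, take the $e_j$ to be eigenvectors of the covariance operator of $V$. Its eigenvalues satisfy $\lambda_j\ge0$ and $\sum_j\lambda_j=\E\|V\|^2<\infty$.
Put $\xi_n=\sqrt n\,\Pn V$ and $G=\sum_j\lambda_j^{1/2}N_je_j$, with independent standard normal $N_j$.
The multivariate central limit theorem gives $Q_J\xi_n\dto Q_JG$, while
$\E\|R_J\xi_n\|^2=\E\|R_JG\|^2=\sum_{j>J}\lambda_j$.
Thus, for every bounded $1$-Lipschitz function $f$,
\[
\limsup_{n\to\infty}|\E f(\xi_n)-\E f(G)|\le2\Big(\sum_{j>J}\lambda_j\Big)^{1/2}.
\]
Letting $J\to\infty$ proves $\xi_n\dto G$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:logit}}

We use concavity of the log-likelihood, as in \cite{Hjort}.

\begin{proof}
First, $m_n=n^{-1/2}\max_{i\le n}|\x_i|$ is $o_P(1)$, because for every $\eta>0$,
\[
\Pr[m_n>\eta]\le n\Pr[|\x|>\eta\sqrt n]\le\eta^{-2}\,\E\big[|\x|^2\mathbf{1}\{|\x|>\eta\sqrt n\}\big]\to0.
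\]
Let $\ell_n(h)$ be the logistic log-likelihood at $\bgam+h/\sqrt n$.
It is concave, and strictly concave when $\Pn[\x\x^\top]$ is invertible, which has probability tending to one.
Its gradient is
\[
U_n(h)=\sqrt n\,\Pn\big[\{Z-\tau(\x^\top\bgam+\x^\top h/\sqrt n)\}\x\big].
\]
Put $h_n=\bPhi^{-1}\sqrt n\,\Pn\bS=O_P(1)$ and $\bPhi_n=\Pn[\tau'(\x^\top\bgam)\x\x^\top]=\bPhi+o_P(1)$.
Since $U_n(0)=\bPhi h_n$ and $|\tau''|\le1$, Taylor's formula gives
\[
|U_n(h)+\bPhi(h-h_n)|\le|\bPhi_n-\bPhi|\,|h|+m_n|h|^2\,\Pn|\x|^2.
\]
Fix $\eta>0$. The right side is $o_P(1)$ uniformly on the sphere $|h-h_n|=\eta$.
Hence, uniformly on that sphere, $(h-h_n)^\top U_n(h)\le-\lambda\eta^2+o_P(1)$, where $\lambda>0$ is the smallest eigenvalue of $\bPhi$.

With probability tending to one this bound is negative.
By concavity, $\ell_n$ then decreases strictly along every ray from $h_n$ beyond distance $\eta$, so it attains its maximum within $\eta$ of $h_n$.
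Strict concavity makes the maximiser unique.
As $\eta$ was arbitrary, $\sqrt n(\hat\bgam-\bgam)=h_n+o_P(1)$.
Finally, $\delta_n\le m_n\sqrt n\,|\hat\bgam-\bgam|=o_P(1)$.
\end{proof}

\end{document}
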